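# User–Item Interaction Determines the Minimax Regret of Large-scale Contextual Recommender Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—When payoffs are Lipschitz in a $d_C$-dimensional context and a $d_I$-dimensional item, the standard regret bound for $T$ users is $\tilde O(T^{(d+1)/(d+2)})$ with $d=d_C+d_I$. We show that the sum of the dimensions is only one extreme of a general law. The cost of personalization is set by the interaction between contexts and items, that is, by how much the comparison of two similar items can differ between two similar users. For every pair of totally bounded metric spaces and every modulus of interaction, we determine the minimax regret up to logarithmic factors. For two-tower models with Lipschitz towers of any width, the optimal exponent has $d=\max\{d_C,d_I\}$. Thus a continuum of items can be as cheap to personalize as two items. The upper bound comes from a tournament on the item-cluster tree in which finer choices of items are shared by coarser groups of users. A single algorithm attains all these rates simultaneously, in nearly linear time, without knowing the interaction or any Lipschitz constant. It does so on every fixed sequence of users, and we prove that such adaptation is impossible in general when arrivals react to the recommendations.

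**Index Terms**—Recommender systems, contextual bandits, minimax regret, mixed smoothness, clustering algorithms.

## 1 Introduction

An online recommender observes the context of a user, recommends an item, and sees the response to that item alone. Its *regret* is the payoff lost relative to recommending the best item to every user. The central difficulty in a large system is that contexts and items are both numerous.

Song, Tekin and van der Schaar [1] sought a recommender whose learning speed does not degrade as the catalog grows. They treated the two spaces separately, using a cluster tree for items and neighborhoods for contexts. Their regret exponent nevertheless depends on $d_C+d_I$, as do those of [2] [3]. In effect, every neighborhood of users searches the whole catalog again. This is unavoidable for the worst Lipschitz payoffs [2]. We determine when it is avoidable, and by how much.

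(a) *Characterization.* The relevant quantity is the mixed difference of the expected payoff $\mu$,

$$\square\mu(x,x';i,i')=\mu(x,i)-\mu(x,i')-\mu(x',i)+\mu(x',i').$$

Suppose its size is at most $\Omega(r,s)$ for contexts at distance $r$ and items at distance $s$. Let $N_C$ and $N_I$ be the packing numbers of the two spaces. We prove that the minimax regret is $T\rho$ up to logarithmic factors, where

$$\rho=\max\Bigg\{\sup_{0<s<1}\min\bigg\{s,\sqrt{\frac{N_I(s)}{T}}\bigg\},\ \sup_{\substack{0<r\le 1\\0<s<1}}\min\bigg\{\Omega(r,s),\sqrt{\frac{N_C(r)N_I(s)}{T}}\bigg\}\Bigg\}.\tag{1}$$

The first term is the cost of searching the catalog once. The second is the cost of personalization.

(b) *Scalability.* Large recommenders commonly model the payoff through the inner product of a user embedding and an item embedding, called a two-tower model [4]. If the two unknown embeddings are Lipschitz, (1) gives the effective dimension $\max\{d_C,d_I\}$, whatever their width. When $d_I\le d_C$, the whole catalog has the same regret exponent as two items. When $d_C\le d_I$, personalization has the same exponent as serving identical users.

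(c) *Adaptation.* These gains do not require committing to a model. One algorithm attains (1) for all $\Omega$ at once. Under the Lipschitz assumptions of [1] alone, it retains the classical guarantee up to logarithms.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the algorithms and theorems, and Section 5 concludes. All proofs are in the appendices.

## 2 Related Works

Table 1 compares the main approaches. Bandits with a metric on the arms were studied in [5]. The contextual rate with dimension $d_C+d_I$ and its lower bound are due to [2] [3]. Contextual zooming [3] replaces this dimension by that of the set of near-optimal pairs. The latter can equal $d_C+d_I$ even when payoffs do not depend on the context, so zooming bounds do not imply (1).

**TABLE 1: Comparison with Existing Approaches**

| | Structure used | How the two spaces enter the regret |
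|---|---|---|
| [1] [2] | Lipschitz payoffs | Sum of dimensions |
| [3] | Lipschitz payoffs | Dimension of near-optimal pairs |
| [6] [7] [8] | Policy or regression class | Effective number of items times class complexity |
| [10] [11] | Known kernel, bounded norm | Spectrum of the kernel |
| This work | Interaction, possibly unknown | Formula (1), with a matching lower bound |

Reductions to policy or regression classes [6] [7] multiply the complexity of the class by an effective number of actions. The action trees of [8] reduce computation but retain this product. For adversarial losses and Lipschitz comparator policies, the recent bounds of [9] also involve the sum of the dimensions, even with two-point feedback. Our comparator is the best item for each user, which can be a discontinuous function of the context.

Tensor structure is a classical remedy for high dimension. Kernel bandits [10] [11] can exploit it through product kernels, provided the payoff has bounded Hilbert-space norm. For Sobolev kernels with the pointwise smoothness of Lipschitz functions, this requires $1+d/2$ square-integrable derivatives in each $d$-dimensional argument. Our condition involves one difference in each argument and applies to metric spaces.

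It is also known that sparse grids approximate functions of mixed smoothness with few parameters [12]. This does not by itself control regret. Interpolation at a good pair uses values at bad pairs, which are costly to sample. General reductions to linear bandits multiply the approximation error by the square root of the number of parameters [13].

Our tournament borrows its geometry, two trees traversed in opposite directions, from the butterfly algorithms of numerical analysis [14] [15]. Its local step is successive elimination [16]. The new point is that the whole structure can be learned using only recommendations that are near-optimal at the current accuracy.

Our adaptive algorithm transfers the multiscale random tests of non-stationary bandits [17] [18] from time intervals to regions of contexts. Adaptation without loss is impossible for unknown smoothness in the arms [19], for unknown context smoothness under margin conditions [20], and for general nested policy classes [21]. None of these results concerns the family of classes studied here. Our minimax lower bound uses the standard change of measure of [22].

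## 3 Recommender System Model

**Users:** At each time $t=1,\dots,T$, where $T\ge2$ is known, a user arrives with context $x_t$. The system recommends an item $i_t$ and observes a payoff $Y_t\in[0,1]$. The payoff is a fresh draw from an unknown distribution that depends on $(x_t,i_t)$ and has mean $\mu(x_t,i_t)$.

Unless stated otherwise, the context sequence is arbitrary, unknown and fixed in advance. This covers i.i.d. arrivals by conditioning. Arrivals are called *reactive* if $x_t$ may depend on earlier recommendations and payoffs. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big[\sup_{i}\mu(x_t,i)-\mu(x_t,i_t)\Big].$$

**Contexts:** Contexts lie in a known, totally bounded metric space $(\mathcal X,s_C)$ of diameter at most 1. The largest number of contexts with pairwise distances greater than $r$ is $N_C(r)$.

**Items:** Items lie in a known, totally bounded metric space $(\mathcal I,s_I)$, which may be finite. We normalize its diameter to 1 and define $N_I(s)$ in the same way. Thus $N_I(s)\ge2$ for $s<1$.

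**Assumption 1 (Lipschitz conditions):** $|\mu(x,i)-\mu(x',i)|\le s_C(x,x')$ and $|\mu(x,i)-\mu(x,i')|\le s_I(i,i')$.

A *modulus* is a function $\Omega:(0,1]^2\to[0,\infty)$ such that, for all arguments,

$$\Omega(r,s)\le2\min\{r,s\},\qquad \Omega(r',s')\le\max\{1,r'/r\}\max\{1,s'/s\}\,\Omega(r,s).\tag{2}$$

The second condition says that $\Omega$ is nondecreasing and grows at most linearly in each argument.

**Assumption 2 (Interaction):** $|\square\mu(x,x';i,i')|\le\Omega(s_C(x,x'),s_I(i,i'))$ whenever $x\ne x'$ and $i\ne i'$.

Let $\mathcal F(\Omega)$ be the class of payoffs satisfying both assumptions. For $\Omega=2\min\{r,s\}$, Assumption 2 follows from Assumption 1, so we recover the payoff model of [1]. The *minimax regret* $R^*(T,\Omega)$ is the infimum over algorithms of the supremum of $R(T)$ over context sequences and payoff distributions with mean in $\mathcal F(\Omega)$.

Constants in $O(\cdot)$ are absolute unless stated otherwise. A tilde hides powers of $\log T$.

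## 4 Recommendation Algorithms

### 4.1 Construction of the Butterfly

We first build an item-cluster tree from nested nets, a standard alternative to the construction in [1]. Choose $Z_0\subseteq Z_1\subseteq\cdots\subseteq\mathcal I$, with $Z_l$ maximal among sets whose pairwise distances exceed $2^{-l}$. Put $K_l=|Z_l|$, so that $K_0=1$. Define

$$L=\max\{l:K_l\le T4^{-l}\},\qquad K=K_L .$$

The choice $s=2^{-L-1}$ in (1) gives

$$\sqrt{K/T}\le2^{-L}\le2\rho.\tag{3}$$

If $L=0$, every algorithm has regret at most $2T\rho$. We therefore assume $L\ge1$.

Only items of $Z_L$ will be recommended. The parent of a point of $Z_{l+1}$ is a nearest point of $Z_l$. A *cluster at layer $l$* consists of the items of $Z_L$ with a given ancestor in $Z_l$. There are $K_l$ such clusters, each of diameter at most $4\cdot2^{-l}$.

Apply the same construction to contexts, down to depth $J=\lceil\log_2T\rceil$, and attach each context to a nearest point of the last net. This gives nested partitions $\mathcal X_0,\dots,\mathcal X_J$. The partition $\mathcal X_j$ has at most $N_C(2^{-j})$ cells, each of diameter at most $4\cdot2^{-j}$.

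We join the two trees according to an integer *level* $m$. Put $\varepsilon_m=\sqrt{K2^m/T}$. Levels range from $0$ to $\bar m$, the first $m$ with $\varepsilon_m\ge2$. For $0\le l<L$, let

$$j_l=\max\{j\le J:\ |\mathcal X_j|\,K_{l+1}\le K2^m\}.\tag{4}$$

A *state at layer $l<L$* is a pair $(X,C)$, where $X\in\mathcal X_{j_l}$ and $C$ is a cluster at layer $l$. The states at layer $L$, called *leaves*, are the single items.

Since $j_0\ge j_1\ge\cdots$, context cells grow as clusters shrink. The state $(X,C)$ has one *successor* for each child $C'$ of $C$. It is $(X',C')$, where $X'\in\mathcal X_{j_{l+1}}$ contains $X$, or the leaf $C'$ if $l=L-1$. We call this directed graph the *butterfly*. By (4), it has at most $LK2^m$ edges.

Let $\omega_m$ be the supremum of $|\square\mu(x,x';i,i')|$ over all states $(X,C)$, all $x,x'\in X$ and all $i,i'\in C$. Level $m$ is *sound* if $\omega_m\le\varepsilon_m$. The sequence $\omega_m$ is nonincreasing and at most 2. Hence there is a least sound level $m^*$, and every higher level is sound.

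Finally, write

$$V(x,C)=\max_{i\in C}\mu(x,i),\qquad \eta=\sup_x\Big[\sup_{i\in\mathcal I}\mu(x,i)-V(x,Z_L)\Big].$$

The *gap* of item $i$ at context $x$ is $V(x,Z_L)-\mu(x,i)$. The regret is at most $T\eta$ plus the expected sum of the gaps.

### 4.2 Butterfly Tournament Recommendation

At a sound level, users in the cell of a state nearly agree on all comparisons within its cluster. They may disagree completely about the value of the cluster itself. A comparison can therefore be made by the users for whom the cluster is promising, and its winner can be used for the whole cell.

The Butterfly Tournament Recommendation (BTR) algorithm makes these comparisons in phases of increasing accuracy. Its parameters are

$$\Lambda=\lceil4\ln T\rceil,\qquad M_p=3\Lambda4^p,\qquad P=\max\{0,\lfloor\log_2(1/\varepsilon_m)\rfloor\}.$$

We also put $\Gamma=100L^2\sqrt{\Lambda LK}$.

---

**Algorithm 1: BTR($m$)**

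Each state $v$ keeps a phase $p(v)$, a set $A(v)$ of active successors, and champion items $\mathrm{ch}_0(v),\dots,\mathrm{ch}_{p(v)}(v)$. A leaf has phase $P$ and is its own champion in every phase. Every other state starts in phase 0, with all successors active, zero scores, and an arbitrary champion from its cluster.

For a user with context $x$:

1. Let $v$ be the layer-0 state whose cell contains $x$. Set $p=p(v)$ and issue the *certificate* $c=6L^22^{-p}$.
2. If $p=P$, recommend $\mathrm{ch}_P(v)$ and go to the next user.
3. While $A(v)$ contains a state of phase $p$, replace $v$ by the first such state.
4. Draw $w$ uniformly from $A(v)$ and recommend $\mathrm{ch}_{p+1}(w)$.
5. Count one *trial* of $v$ and add the payoff to the score $S(v,w)$.
6. If $v$ has now had $|A(v)|M_{p+1}$ trials in this phase:
   - Set $\hat\mu_w=S(v,w)/M_{p+1}$ for $w\in A(v)$, and let $\hat w$ be a maximizer.
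   - Set $\mathrm{ch}_{p+1}(v)=\mathrm{ch}_{p+1}(\hat w)$.
   - Remove from $A(v)$ every $w$ with $\hat\mu_w<\hat\mu_{\hat w}-3L2^{-p-1}$.
   - Set $p(v)=p+1$ and reset the scores of $v$.

---

Active successors of $v$ always have phase at least $p(v)$. Indeed, phases never decrease, and $v$ has trials only when all its active successors are ahead of it. The champion in Step 4 therefore exists. Steps 1–4 change no stored information, and we call their output the *proposal*.

**Theorem 1:** For any level $m$, even under reactive arrivals, the certificates of BTR($m$) sum to at most $\Gamma\sqrt{2^mT}$. If $m$ is sound, then with probability $1-O(1/T)$ every user's gap is at most that user's certificate. In that case

$$R(T)\le T\eta+O(T\varepsilon_m\log^3T).$$

*Proof:* See Appendix A.

The regret is that of a bandit with about $K2^m$ arms, one for each edge in a layer. The number of context–item pairs that the butterfly distinguishes can be as large as about $K^22^m$.

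### 4.3 Adaptation to the Unknown Interaction

The level $m^*$ is unknown. The audited algorithm, ABTR, starts at level 0 and tests higher levels on small random groups of users. This is affordable because a butterfly divides into small parts.

**Lemma 1:** For each level $k$, the context space can be partitioned into at most $L2^k$ *regions* with the following property. For each region, at most $2LK$ edges leave the states whose cells meet it.

*Proof:* See Appendix B.

ABTR runs in stages $m=0,1,\dots,\bar m$. Stage $m$ has a *lane* $0$, and a lane $(k,n)$ for each level $k>m$ and each power of two $n$ with $K\le n\le T2^{-k}$. The number of lanes is $H=O(\log^2T)$.

For lane $(k,n)$, list the users of each level-$k$ region in order of arrival from the start of the stage. Cut each list into consecutive *blocks* of $n$ users, the last of which may be incomplete. Every user thus belongs to one block of each lane other than lane 0.

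---

**Algorithm 2: Stage $m$ of ABTR**

Start a fresh copy of BTR($m$), called the *incumbent*. Whenever a block of lane $(k,n)$ begins, *select* it independently with probability $\sqrt{n/T}$. A selected block receives its own fresh copy of BTR($k$).

For each user:

1. Draw a *label* uniformly from the $H$ lanes.
2. If the label is $0$, the incumbent serves the user and learns from the payoff.
3. Otherwise, consider the user's block in the labeled lane. If it is selected, its copy serves the user and learns. If not, recommend the incumbent's proposal and discard the payoff.
4. For each selected block $B$ containing the user, in lane $(k,n)$, update two sums over the users of $B$ so far:
   - $G_B$ is the total payoff of those labeled $(k,n)$ minus the total payoff of those labeled $0$.
   - $U_B$ is the total of the incumbent's certificates for those labeled $0$.
5. If some such block has $G_B>U_B+\Gamma\sqrt n$ or $G_B<-2\Gamma\sqrt n$, end the stage.

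---

The first test detects an incumbent that violates its certificates. The second detects a higher level that violates its own, which also shows that level $m$ is unsound.

**Theorem 2:** For every payoff function $\mu:\mathcal X\times\mathcal I\to[0,1]$ and every fixed context sequence, ABTR satisfies

$$R(T)\le T\eta+O\Big(T\log^7T\cdot\min_{0\le m\le\bar m}(\varepsilon_m+\omega_m)\Big).$$

*Proof:* See Appendix B.

### 4.4 The Minimax Regret

We can now state the main result.

**Theorem 3:** For every pair of spaces in Section 3 and every modulus $\Omega$, with $\rho$ given by (1),

$$\frac{T\rho}{32}\ \le\ R^*(T,\Omega)\ \le\ O(T\rho\log^3T).$$

The lower bound holds with i.i.d. contexts and Bernoulli payoffs. The upper bound also holds under reactive arrivals.

Moreover, ABTR, which does not depend on $\Omega$, has regret $O(T\rho\log^7T)$ on every class $\mathcal F(\Omega)$. If the right-hand sides of both assumptions are multiplied by an unknown $\lambda\ge1$, its regret is $O(\lambda T\rho\log^7T)$.

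*Proof:* See Appendix C.

No dimension or doubling constant is hidden in Theorem 3. To obtain explicit exponents, consider the moduli

$$\Omega_\theta(r,s)=\min\{r,s\}\,\max\{r,s\}^\theta,\qquad0\le\theta\le1.$$

They range from the Lipschitz case, up to a factor 2, to $\Omega_1=rs$.

Call $\mu$ a *two-tower payoff* if $\mu(x,i)=f(\langle u(x),v(i)\rangle)$. Here $u$ and $v$ are 1-Lipschitz maps into the unit ball of any Hilbert space, and $f:[-1,1]\to[0,1]$ is twice continuously differentiable with $|f'|,|f''|\le1$. None of $u,v,f$ is known to the system.

**Corollary 1:** Let $\mathcal X=[0,1]^{d_C}$ and $\mathcal I=[0,1]^{d_I}$, with the maximum norm. Then, with constants depending on the dimensions:

1. The minimax regret over $\mathcal F(\Omega_\theta)$ is $\tilde\Theta(T^{(d+1)/(d+2)})$, where
$$d=\max\Big\{d_C,\ d_I,\ \frac{d_C+d_I}{1+\theta}\Big\}.$$
2. The minimax regret over two-tower payoffs is $\tilde\Theta(T^{(d+1)/(d+2)})$, where $d=\max\{d_C,d_I\}$.

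ABTR attains all these rates. The upper bounds hold for any spaces with $N_C(r)=O(r^{-d_C})$ and $N_I(s)=O(s^{-d_I})$.

*Proof:* See Appendix D.

The effective dimension falls as $\theta$ grows, until $\theta=\min\{d_C,d_I\}/\max\{d_C,d_I\}$. Beyond this threshold the smaller space has no effect on the exponent.

The restriction to fixed arrivals in the adaptive part of Theorem 3 cannot be removed.

**Theorem 4:** Let $\mathcal X=[0,1]^5$, and let there be two items. Let $R_0\ge1$ satisfy $\lceil32R_0^{5/4}\rceil\le T/2$. Suppose that, under all reactive arrivals, an algorithm has regret at most $R_0$ whenever payoffs do not depend on the context. Then its regret is at least $TR_0^{-1/4}/128$ for some reactive arrivals and some payoff satisfying Assumption 1.

*Proof:* See Appendix E.

The optimal rates for these two classes are $\tilde\Theta(T^{1/2})$ and $\tilde\Theta(T^{6/7})$. Under reactive arrivals, attaining the first forces regret at least $T^{7/8}$, up to logarithms, on the second.

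### 4.5 Theoretical Comparison

Table 2 lists the dimension $d$ in the guarantee $\tilde O(T^{(d+1)/(d+2)})$. For $d_C=d_I=5$ and two-tower payoffs, the number of users needed to reach average regret $\varepsilon$ falls from about $\varepsilon^{-12}$ to about $\varepsilon^{-7}$.

**TABLE 2: Effective Dimension and Online Running Time**

| | Lipschitz payoffs | Two-tower payoffs | Total time |
|---|---|---|---|
| Bound stated in [1] | $d_C+d_I$ | $d_C+d_I$ | Quadratic in $T$, plus cluster scans |
| ABTR | $d_C+d_I$ | $\max\{d_C,d_I\}$ | $\tilde O(T)$ |
| Lower bound | $d_C+d_I$ | $\max\{d_C,d_I\}$ | $T$ |

The running time excludes building the trees and locating contexts in them. States are created on first use, and Step 3 of BTR scans each successor list once per phase using a pointer. A copy that touches $E$ edges therefore takes $\tilde O(E)$ time, plus $\tilde O(1)$ per user. An incumbent has $E\le8LT$. Each lane has at most $2LT/K$ blocks, each with $E\le2LK$. The total is $\tilde O(T)$.

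## 5 Conclusions and Future Works

The interaction between contexts and items determines the minimax regret of similarity-based recommendation, up to logarithmic factors. The optimal rate is reached by sharing fine choices of items among coarse groups of users. For fixed arrivals, no prior knowledge of the interaction is needed.

The results are theoretical. We report no experiments, and the constants and logarithmic factors would have to be reduced for deployment. The analysis also assumes stationary payoffs and a common catalog for all users. It remains open to combine (1) with the instance-dependent gains of zooming, and to treat interactions among three or more factors.

## Appendix A: Proof of Theorem 1

**(a) Sum of the certificates.** Suppose a copy of BTR($m$) serves at most $n$ users, and at most $E$ edges leave the states it visits. A user who starts in phase $p<P$ provides a trial to a state in phase $p$. The number of such users is therefore at most $EM_{p+1}=12\Lambda E4^p$.

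For any $y>0$, split the phases according to whether $2^p\le y$. The sum of $2^{-p}$ over users with $p<P$ is then at most $24\Lambda Ey+n/y$. Optimizing $y$ bounds it by $10\sqrt{\Lambda En}$. Since $2^{-P}\le2\varepsilon_m$,

$$\sum_t c_t\le60L^2\sqrt{\Lambda En}+12L^2n\varepsilon_m.\tag{5}$$

This holds deterministically, whether or not $m$ is sound. Taking $E=LK2^m$ and $n=T$ gives the first claim.

**(b) Accuracy of the scores.** We use Freedman's inequality [23]. If a martingale starts at zero, has increments bounded by 1 in absolute value, and has total conditional variance at most $\sigma^2$, then its absolute value exceeds $y$ with probability at most $2\exp(-y^2/(2\sigma^2+2y/3))$.

Consider the trials that take a state $v$ from phase $p-1$ to phase $p$. Put $\gamma=2^{-p}$, $a=|A(v)|$ and $i_w=\mathrm{ch}_p(w)$. The active set and the items $i_w$ are fixed before the first trial. Whether a user provides such a trial is decided before the uniform draw. Hence, over these trials,

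$$\mathbf 1\{w\text{ is drawn}\}\,Y_t-\mu(x_t,i_w)/a$$

are martingale differences, also under reactive arrivals. Each has conditional variance at most $1/a$, and there are at most $aM_p$ of them.

If the phase is completed, let $\bar\mu_w$ be the average of $\mu(x_t,i_w)$ over *all* its $aM_p$ trials. Freedman's inequality with $\sigma^2=M_p$ and $y=\gamma M_p$ shows that the event $|\hat\mu_w-\bar\mu_w|>\gamma$ has probability at most $2e^{-\Lambda}$.

Call the copy *accurate* if no such event occurs. There are at most $8LT$ edges and $\log_2T$ phases. The copy is therefore accurate with probability $1-O(T^{-3}\log^2T)$.

From now on, assume that the copy is accurate and $m$ is sound. If any trial occurs, then $P\ge1$, and so $\omega_m\le\varepsilon_m\le2^{-P}\le\gamma$. The averages $\bar\mu_w$ all use the same contexts, which lie in the cell $X$ of $v$. Thus, for every $x\in X$ and all successors $w,w'$ active during these trials,

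$$\big|(\hat\mu_w-\hat\mu_{w'})-(\mu(x,i_w)-\mu(x,i_{w'}))\big|\le2\gamma+\omega_m\le3\gamma.\tag{6}$$

**(c) Invariants.** We claim that when a state $v=(X,C)$ at layer $l$ enters phase $p\ge1$, the following hold for every $x\in X$, with $\gamma=2^{-p}$.

- (I1) $V(x,C)-\mu(x,\mathrm{ch}_p(v))\le3(L-l)\gamma$.
- (I2) Every successor whose cluster $C'$ satisfies $V(x,C')=V(x,C)$ remains active.
- (I3) Every successor that remains active has a cluster $C'$ with $V(x,C)-V(x,C')\le6L\gamma$.

We use induction on the order of the phase changes. Leaves satisfy (I1), and (I2) holds in phase 0.

Fix $x$ and a successor $w^*$ as in (I2). It was active during the trials. By (I1) for $w^*$, which applies to $x$ because cells grow along edges,

$$\mu(x,i_{w^*})\ge V(x,C)-3(L-l-1)\gamma.$$

Since $\hat\mu_{\hat w}\ge\hat\mu_{w^*}$, (6) gives $\mu(x,i_{\hat w})\ge\mu(x,i_{w^*})-3\gamma$. This proves (I1). Next,

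$$\hat\mu_{\hat w}-\hat\mu_{w^*}\le V(x,C)-\mu(x,i_{w^*})+3\gamma\le3L\gamma,$$

so $w^*$ is retained. This proves (I2). Finally, a retained $w$ has $\hat\mu_w\ge\hat\mu_{w^*}-3L\gamma$. By (6),

$$\mu(x,i_w)\ge\mu(x,i_{w^*})-3L\gamma-3\gamma\ge V(x,C)-6L\gamma,$$

which proves (I3).

**(d) Validity of the certificates.** Consider a user who starts in phase $p$. If $p=0$, the certificate exceeds 1. If $p=P\ge1$, apply (I1) at layer 0.

Otherwise, suppose the trial takes place at layer $l$. Including the final draw, the user follows $l+1$ active edges, each leaving a state in phase $p$. Sum (I3) along these edges and apply (I1) to the recommended champion. The gap is at most

$$6L(l+1)2^{-p}+3(L-l-1)2^{-p-1}\le6L^22^{-p}.$$

Since $\Gamma\sqrt{2^mT}=O(T\varepsilon_m\log^3T)$, and inaccuracy contributes $O(1)$ to the regret, Theorem 1 follows. ∎

## Appendix B: Proof of Lemma 1 and Theorem 2

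**Proof of Lemma 1.** Order the cells of $\mathcal X_J$ depth-first, so that every cell of every $\mathcal X_j$ is an interval. Put $u_l=\lceil K/K_{l+1}\rceil$. At level $k$, (4) gives $|\mathcal X_{j_l}|\le2^ku_l$.

For each $l<L$, cut the order after every $u_l$ cells of $\mathcal X_{j_l}$. This makes at most $2^k-1$ interior cuts for each $l$, so all the cuts together define at most $L2^k$ regions. A region meets at most $u_l$ cells of $\mathcal X_{j_l}$. These account for at most $u_lK_{l+1}\le2K$ edges at layer $l$. ∎

**Proof of Theorem 2.** Put $D=\Gamma\sqrt{2^{m^*}T}$. We show that each stage $m\le m^*$ has expected total gap $O(HLD)$, and that stage $m^*$ is ended by a test with probability $O(1/T)$. We may assume $\varepsilon_{m^*}<1$, since otherwise $R(T)\le T\varepsilon_{m^*}$ already.

By Lemma 1, lane $(k,n)$ has at most $T/n+L2^k\le2LT/n$ blocks. Apply (5) with $E=2LK$ and $n\varepsilon_k\le\sqrt{Kn}$. For the copy of any block, this gives

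$$\sum_tc_t\le\Gamma\sqrt n.\tag{7}$$

**(a) A virtual process.** Fix a stage $m\le m^*$ and condition on the history before it. The contexts are fixed, so all blocks are now fixed.

In the *virtual process*, every block has a copy, the tests are ignored, and the stage runs until time $T$. Couple it with the real process by using the same labels and the same randomness for each copy and its payoffs. A copy learns only from its own users. Hence the incumbent and the copies of selected blocks behave identically in both processes through the last time $\tau$ of the real stage. The virtual process is independent of the selection coins.

Let $\Delta_t$ be the gap at time $t$ in the virtual process. For a prefix of a block $B$ of lane $(k,n)$, let $R_B$ and $R_B^0$ be the sums of $\Delta_t$ over users labeled $(k,n)$ and $0$, respectively. Then $G_B+R_B-R_B^0$ is the sum over the prefix of

$$\big(\mathbf 1\{\text{label}=(k,n)\}-\mathbf 1\{\text{label}=0\}\big)(Y_t+\Delta_t).$$

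Given the past and the label, $Y_t+\Delta_t$ has mean $V(x_t,Z_L)$. These terms are therefore martingale differences bounded by 2. By the maximal Azuma–Hoeffding inequality, with probability at least $1-2e^{-\Gamma^2/8}$, every prefix of $B$ satisfies

$$|G_B-(R_B^0-R_B)|\le\Gamma\sqrt n.\tag{8}$$

Let $\mathcal G$ be the event that (8) holds for all blocks and that all virtual copies are accurate. There are at most $HT$ copies, so $\Pr(\mathcal G)=1-O(1/T)$. Its complement contributes $O(1)$ to the expected total gap.

**(b) The sound stage.** Suppose $m=m^*$ and $\mathcal G$ holds. All levels in use are sound. Appendix A and (7) give $R_B^0\le U_B$ and $R_B\le\Gamma\sqrt n$. By (8), neither test ends the stage. The incumbent's total gap is at most $D$.

**(c) The incumbent in an unsound stage.** Suppose $m<m^*$. Let $n^*$ be the largest power of two not exceeding $T2^{-m^*}$. For *every* power of two $n\le n^*$, cut the lists of users of the level-$m^*$ regions into blocks of length $n$.

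For a set $B$ of users, let $e(B)$ be the sum of $\Delta_t-c_t$ over its users labeled $0$. Call a complete block *bad* if

$$e(B)>3\Gamma\sqrt{|B|}.$$

Since $e(B)\le|B|$, a bad block has length $n>9\Gamma^2\ge K$. It therefore belongs to lane $(m^*,n)$ and is selected with probability $q_B=\sqrt{n/T}$.

On $\mathcal G$, its copy has $R_B\le\Gamma\sqrt n$, because $m^*$ is sound. At its completion, (8) then gives $G_B>U_B+\Gamma\sqrt n$. A selected bad block thus ends the stage no later than its completion. Consequently, on $\mathcal G$, no bad block completed before $\tau$ is selected.

List the bad blocks in order of completion, breaking ties by a fixed rule. Let $W$ be the sum of $q_B$ over those preceding the first selected one, or over all of them if none is selected. The list is determined by the virtual process. Conditionally on that process, the mean of $W$ is

$$\sum_jq_j\prod_{h\le j}(1-q_h)\le\sum_jq_j\prod_{h<j}(1-q_h)\le1.\tag{9}$$

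In each region, partition the users of the stage who arrive before $\tau$ into complete blocks of length $n^*$ and at most one complete block of each smaller dyadic length. Call these the *initial blocks*. There are at most $L2^{m^*}$ regions, so

$$\sum_{\text{initial }B}\sqrt{|B|}\le\frac{T}{\sqrt{n^*}}+\frac52L2^{m^*}\sqrt{n^*}\le4L\sqrt{2^{m^*}T}.$$

Repeatedly split each bad piece into its two halves. This terminates because single users are not bad. Every final piece is not bad, and is either an initial block or half of a bad block completed before $\tau$.

The two halves of a bad block $B$ have square-root lengths summing to $\sqrt{2|B|}=q_B\sqrt{2T}$. Hence, on $\mathcal G$,

$$e(\{\text{users of the stage before }\tau\})\le12LD+3\Gamma\sqrt{2T}\,W.$$

Let $R^0$ be the total gap of the users of the stage labeled $0$, through time $\tau$. The incumbent's certificates sum to at most $D$. Together with (9), this gives

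$$\mathbb ER^0=O(LD).\tag{10}$$

By (b), (10) also holds for $m=m^*$.

**(d) The other lanes.** Fix a lane $(k,n)$ and consider users with that label.

Those in unselected blocks receive the incumbent's proposal. The event $\{t\le\tau\}$ is determined before time $t$, and the label is uniform and independent of the past and the proposal. The expected total gap of these users is therefore at most $\mathbb ER^0$.

For a selected block, the prefix before $\tau$ has passed the second test. On $\mathcal G$, (8) gives

$$R_B\le R_B^0+3\Gamma\sqrt n$$

for that prefix. The blocks of the lane are disjoint, and the expected number selected is at most $2L\sqrt{T/n}$. Their expected total gap before $\tau$ is at most $\mathbb ER^0+6L\Gamma\sqrt T+O(1)$. The user at time $\tau$ adds at most 1.

Summing over lanes proves the bound $O(HLD)$ for the stage.

**(e) Conclusion.** There are $O(\log T)$ stages, and those after $m^*$ occur with probability $O(1/T)$. Thus

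$$R(T)\le T\eta+O(T\varepsilon_{m^*}\log^7T).$$

If $m\ge m^*$, then $\varepsilon_m\ge\varepsilon_{m^*}$. If $m<m^*$, then $\omega_m\ge\omega_{m^*-1}>\varepsilon_{m^*}/\sqrt2$. Hence $\varepsilon_{m^*}\le\sqrt2\min_m(\varepsilon_m+\omega_m)$, which completes the proof. ∎

## Appendix C: Proof of Theorem 3

**(a) Upper bounds.** Suppose the assumptions hold with factor $\lambda\ge1$. Every item is within $2^{-L}$ of $Z_L$, so (3) gives $\eta\le2\lambda\rho$. Also $1/T\le\rho\le2$. We claim that

$$\varepsilon_m\ge\rho\quad\Longrightarrow\quad\omega_m\le64\lambda\rho.\tag{11}$$

Fix a layer $l<L$, and put $r=2^{-j_l-1}$ and $s=2^{-l-1}$. At this layer, cells have diameter at most $8r$ and clusters have diameter at most $8s$. By (2), mixed differences within a state are at most $64\lambda\Omega(r,s)$.

If $j_l=J$, then $\Omega(r,s)\le2r\le1/T\le\rho$. If $j_l<J$, maximality in (4) gives

$$N_C(r)N_I(s)\ge|\mathcal X_{j_l+1}|K_{l+1}>K2^m\ge T\rho^2.$$

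The definition (1) then forces $\Omega(r,s)\le\rho$. This proves (11).

By (3), the least level with $\varepsilon_m\ge\rho$ has $\varepsilon_m\le2\rho$. Theorem 2 and (11) give the bound for ABTR.

If $\Omega$ is known and $\lambda=1$, take the least level with $\varepsilon_m\ge\min\{64\rho,2\}$. It is sound and has $\varepsilon_m=O(\rho)$. Theorem 1 gives regret $O(T\rho\log^3T)$, also under reactive arrivals.

**(b) Hard instances.** Fix $r\in(0,1]$ and $s\in(0,1)$. Take contexts $\bar x_1,\dots,\bar x_n$ with pairwise distances greater than $r$. Take items $z_1,\dots,z_q$, with $q\ge2$, whose pairwise distances are greater than $s$. Define

$$\phi_a(x)=\big(1-2s_C(x,\bar x_a)/r\big)_+,\qquad\psi_b(i)=\big(1-2s_I(i,z_b)/s\big)_+.$$

At any point, at most one function of each family is positive. For $\beta\in\{1,\dots,q\}^n$, use Bernoulli payoffs with mean

$$\mu_\beta(x,i)=\frac12+\epsilon\sum_{a=1}^n\phi_a(x)\psi_{\beta_a}(i),\qquad0\le\epsilon\le\frac18\min\Big\{\Omega(r,s),\sqrt{nq/T}\Big\}.\tag{12}$$

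By (2), $\epsilon\le\min\{r,s\}/4$. The Lipschitz constants of $\mu_\beta$ are at most $4\epsilon/r$ and $2\epsilon/s$, so Assumption 1 holds.

For contexts at distance $r'$ and items at distance $s'$, at most two terms contribute to the mixed difference. Therefore

$$|\square\mu_\beta|\le8\epsilon\min\{1,r'/r\}\min\{1,s'/s\}\le\Omega(r',s'),$$

again by (2). Thus $\mu_\beta\in\mathcal F(\Omega)$.

**(c) Lower bound.** Draw $\beta$ uniformly, and draw the contexts independently and uniformly from $\bar x_1,\dots,\bar x_n$. Fix $a$ and all coordinates of $\beta$ except $\beta_a$.

Let $\mathbb P_b$ be the law of the history when $\beta_a=b$, and let $\mathbb P_0$ be its law when the $a$-th term of (12) is deleted. Let $n_b$ count the rounds with $x_t=\bar x_a$ and $\psi_b(i_t)>0$. Then $\sum_b\mathbb E_0n_b\le T/n$. Since $\epsilon\le1/4$, the chain rule gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_b)\le-\tfrac12\ln(1-4\epsilon^2)\,\mathbb E_0n_b\le3\epsilon^2\,\mathbb E_0n_b.$$

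The context $x_t$ is independent of the earlier history. The inequalities of Pinsker and Jensen therefore yield, for every $t$,

$$\frac1q\sum_{b=1}^q\mathbb P_b\big(\psi_b(i_t)>0\mid x_t=\bar x_a\big)\le\frac1q+\sqrt{\frac{3\epsilon^2T}{2nq}}\le\frac34.$$

At $\bar x_a$, an item with $\psi_{\beta_a}(i_t)=0$ loses $\epsilon$. The average regret is thus at least $\epsilon T/4$. Taking $n=N_C(r)$, $q=N_I(s)$ and the largest allowed $\epsilon$ gives the second term of (1), with constant $1/32$.

For the first term, use $n=1$, $\phi_1\equiv1$, $q=N_I(s)$ and $\epsilon=\frac18\min\{s,\sqrt{q/T}\}$. These payoffs satisfy Assumption 1 and have zero interaction, and the same argument applies. ∎

## Appendix D: Proof of Corollary 1

The unit cube of dimension $h$ has packing numbers between $r^{-h}$ and $(2/r)^h$.

**(1)** The function $\Omega_\theta$ satisfies (2). If $r\le s$, then $d\ge d_C$ and $(1+\theta)d\ge d_C+d_I$ imply

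$$r^{-d_C}s^{-d_I}\,\Omega_\theta(r,s)^d=r^{d-d_C}s^{\theta d-d_I}\le s^{(1+\theta)d-d_C-d_I}\le1.$$

The case $s\le r$ is symmetric. Hence $N_C(r)N_I(s)=O(\Omega_\theta(r,s)^{-d})$. Also $N_I(s)=O(s^{-d})$. It follows that $\rho=O(T^{-1/(d+2)})$.

For the reverse inequality, put $\delta=T^{-1/(d+2)}$.

- If $d=d_I$, take $s=\delta$ in the first term of (1).
- If $d=d_C$, take $(r,s)=(\delta,1/2)$ in the second term.
- Otherwise, take $r=s=\delta^{1/(1+\theta)}$ in the second term.

In each case $\rho\ge\delta/2$, and Theorem 3 applies.

**(2)** A two-tower payoff satisfies Assumption 1. Let $u_\alpha$ and $v_\beta$, for $\alpha,\beta\in[0,1]$, interpolate linearly between $u(x),u(x')$ and between $v(i),v(i')$. Write $\dot u$ and $\dot v$ for their derivatives. Then

$$\partial_\alpha\partial_\beta f(\langle u_\alpha,v_\beta\rangle)=f''\,\langle\dot u,v_\beta\rangle\langle u_\alpha,\dot v\rangle+f'\,\langle\dot u,\dot v\rangle.$$

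Integration gives $|\square\mu|\le2s_C(x,x')s_I(i,i')$. The upper bound follows from part (1) and Theorem 3, with $\theta=1$ and $\lambda=2$.

For the lower bound, take $f(z)=(1+z)/2$. The context-free instances in Appendix C have towers $u\equiv1$ and $v=2\epsilon\psi_b$. They give the exponent with $d=d_I$.

Next use (12) with $\Omega=rs$, $q=2$, $s=1/2$, $r=T^{-1/(d_C+2)}$, $n=N_C(r)$ and $\epsilon=r/64$. These instances have the towers

$$u=16\epsilon\sum_a\phi_a\,\mathbf e_{\beta_a},\qquad v=(\psi_1,\psi_2)/8,$$

where $\mathbf e_1,\mathbf e_2$ is the standard basis of $\mathbb R^2$. Both are 1-Lipschitz maps into the unit ball. These instances give the exponent with $d=d_C$. ∎

## Appendix E: Proof of Theorem 4

Put $\delta=R_0^{-1/4}/16$, $r=8\delta$ and $n=\lceil r^{-5}\rceil=\lceil32R_0^{5/4}\rceil$. Take $\bar x_a$ and $\phi_a$, for $a\le n$, as in Appendix C.

Payoffs are Bernoulli, and item 1 always has mean $1/2$. In the *null instance*, item 2 has mean $1/2-\delta$. In the *alternative*, it has mean

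$$\frac12-\delta+2\delta\sum_a\xi_a\phi_a(x),$$

where the $\xi_a$ are independent uniform signs. Every alternative satisfies Assumption 1.

Arrivals start at $\bar x_1$. They move from $\bar x_a$ to $\bar x_{a+1}$ whenever item 2 is recommended, and stay at $\bar x_n$ once it is reached.

In the null instance, the expected number of recommendations of item 2 is at most $R_0/\delta\le n/2$. With probability at least $1/2$, there are therefore fewer than $n$ of them. Consider the recommendations of item 1 made while item 2 has been recommended fewer than $n$ times. Their expected number is at least $(T-n)/2\ge T/4$.

Through the $n$-th recommendation of item 2, each sign affects at most one observed payoff. Averaged over that sign, the payoff is Bernoulli with mean $1/2-\delta$. The history up to that time thus has the same law under the random alternative as under the null instance.

At each recommendation of item 1 counted above, the sign of the current context is still independent of the history. Under the alternative, such a recommendation loses $\delta/2$ in expectation. Some choice of signs therefore gives regret at least $\delta T/8=TR_0^{-1/4}/128$. ∎
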